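# A Solvability Dichotomy for Approximating Orthogonal Domain Counterfactuals with Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible latent domain causal models (ILDs) predict how a sample would have looked in another domain. They combine a shared observation function with one autoregressive latent model per domain. The autoregressive constraint is harmless for fitting distributions. We determine its cost for counterfactuals when finitely many domains are orthogonal transformations of one distribution on $\mathbb R^m$, $m\ge2$, which has a positive Lipschitz density and an exponential moment. The error of a model is the larger of its total variation misfit and its root mean square counterfactual error. We minimize it over ILDs with $L$-bi-Lipschitz maps and at most $k\ge1$ intervened variables.

For large $L$, the answer depends on the group that the transformations generate. If this group is solvable, the optimal error is at most $L^{-c}$, even for $k=1$. Otherwise it is $\exp(-\Theta(\sqrt{k\log L}))$, with constants in the exponent independent of $k$ and $m$. Polynomial Lipschitz constants therefore suffice exactly for solvable groups. The lower bound holds for every model in the class, so counterfactual supervision cannot remove it. It already applies to three Gaussian domains in $\mathbb R^3$.

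## 1 Introduction

Data from different domains often differ by a simple transformation: a scanner is mounted at another angle, or sensors are wired in another order. The domain counterfactual of a sample is then clear. One undoes the transformation of its own domain and applies that of the target domain.

Kulinski et al. [2023] introduced ILDs to learn domain counterfactuals without recovering the latent causal variables. They argue that autoregressive latent models lose no expressivity, because the observation function can absorb the ordering. They test the approach on rotated images. The published version [Zhou et al., 2024] adds an upper bound on counterfactual error in terms of data fit, intervention sparsity and Lipschitz constants. That bound assumes that the ground truth is itself an ILD.

The expressivity argument concerns distributions. Reproducing counterfactuals demands more, since one change of coordinates must make *all* the maps between domains autoregressive at once. We ask how accurately this can be done for orthogonal transformations. Under the assumptions in the abstract, and for large $L$, our contributions are as follows.

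1. If the transformations generate a non-solvable group, every $L$-bi-Lipschitz ILD with at most $k$ intervened variables has error at least $\exp(-C\sqrt{k\log L})$.
2. We construct ILDs that attain this rate up to the constant in the exponent, for every $1\le k\le m$.
3. For solvable groups, we construct ILDs with one intervened variable and error at most $L^{-c}$. A polynomial lower bound holds unless every group element squares to the identity.

**Notation** We write $[f]_i$ for the $i$-th output of $f$ and $z_{<i}$ for the first $i-1$ entries of $z$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The symbol $\|\cdot\|$ is the operator norm for matrices and the total variation norm for measures, that is, the $L^1$ norm of the density. The image of a measure $\mu$ under $f$ is $f_\sharp\mu$. We write $\gamma=\mathcal N(0,I_m)$, and $\varphi,\Phi$ for the standard normal density and distribution function. A bijection is $L$-bi-Lipschitz if it and its inverse are $L$-Lipschitz. Constants in $O(\cdot)$ may depend on the dimension, the base distribution and the transformations.

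## 2 Background

**Invertible Latent Domain Causal Models** A map of $\mathbb R^m$ is *autoregressive* if its $i$-th output depends only on its first $i$ inputs.

**Definition 1** (ILD; Kulinski et al., 2023)**.** *An ILD $(g,f)$ consists of a bijection $g$ of $\mathbb R^m$ and autoregressive bijections $f_1,\dots,f_N$. Its domain distributions, domain counterfactuals and intervention set are*
$$\hat P_d=(g\circ f_d)_\sharp\gamma,\qquad \hat T_{d\to d'}=g\circ f_{d'}\circ f_d^{-1}\circ g^{-1},$$
$$\mathcal I(f)=\{i:[f_d^{-1}]_i\ne[f_1^{-1}]_i\text{ for some }d\}.$$

**Lemma 1.** *The autoregressive homeomorphisms of $\mathbb R^m$ form a group. For each such map, the first $i$ inputs and the first $i$ outputs determine each other. Output $i$ is a strictly monotone bijection of input $i$, and its direction does not depend on the earlier inputs.*

See Appendix C.1 for the proof. The directions define a homomorphism to $\{\pm1\}^m$. Hence squares and products of commutators are *increasing*, meaning that all their directions are positive.

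**Solvable Groups** Let $[a,b]=aba^{-1}b^{-1}$. A group is *solvable* if repeatedly passing to the subgroup generated by commutators reaches the trivial group in finitely many steps.

## 3 Related Work

Table 1: Questions addressed by the closest earlier work.

| Work | Question | Type of result |
|---|---|---|
| Nasr-Esfahany et al. [2023]; Chen and Du [2025]; Tan et al. [2026] | Counterfactuals within a class of invertible causal models | Identifiability conditions |
| Zhou et al. [2024] | ILD error when the truth is an ILD | Upper bound |
| Bouchacourt et al. [2021] | Exact disentanglement of a finite group action | Impossibility, without a rate |
| Koehler et al. [2021] | Representing one distribution or map by a flow | Universality and depth bounds |
| This paper | ILD error for orthogonal transformations | Lower and upper rates |

**Counterfactual Identifiability** The works in the first row, along with Nasr-Esfahany and Kiciman [2023] and Braun et al. [2026], study whether data determine the counterfactuals. We study whether the model class contains an accurate answer at all. We know of no earlier approximation lower bound for ILD counterfactuals.

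**Expressivity** The closest obstruction is that of Bouchacourt et al. [2021], who show that a continuous encoder cannot exactly isolate a finite group action in a latent subspace. Our models may intervene on every variable and may be inaccurate on sets of small probability. Solvability also governs which automata shallow transformers can simulate [Liu et al., 2023], where the negative result rests on a circuit complexity conjecture. Our lower bound is unconditional.

**Sources of the Techniques** The contraction of commutators near the identity goes back to Zassenhaus [1938] and was developed for diffeomorphisms by Ghys [1993]. We reach that regime through the transform of Rosenblatt [1952] and a Lipschitz truncation in the manner of Acerbi and Fusco [1984]. Our solvable construction adapts the wreath product embedding of Krasner and Kaloujnine [1951]. The observation function uses the cube permutations of Lax [1971] and additive coupling layers [Dinh et al., 2014], with a fine-scale encoding related to that of Koehler et al. [2021].

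## 4 Orthogonal Domain Transformations

Fix $m\ge2$ and orthogonal $m\times m$ matrices $R_1=I,R_2,\dots,R_N$. Let $\Gamma$ be the group they generate. Its closure $K$ is a compact Lie group.

**Assumption 1** (Base Distribution)**.** *The distribution $P$ has a positive, globally Lipschitz density $p$, and $\int e^{\alpha|x|}\,dP<\infty$ for some $\alpha>0$.*

This covers nondegenerate Gaussians, as well as any bounded random vector plus independent nondegenerate Gaussian noise. A unit $X\sim P$ appears as $R_dX$ in domain $d$. Thus domain $d$ has law $P_d=R_{d\sharp}P$, with density $p_d$, and the true counterfactual map is $R_{d'}R_d^{-1}$.

**Definition 2** (Optimal Error)**.** *The error of an ILD is*
$$\operatorname{err}(g,f)=\max_{d,d'}\ \max\Big\{\|\hat P_d-P_d\|,\ \Big(\int|\hat T_{d\to d'}(x)-R_{d'}R_d^{-1}x|^2\,dP_d\Big)^{1/2}\Big\}.$$
*Let $\mathcal E(k,L)$ be its infimum over ILDs with $|\mathcal I(f)|\le k$ in which $g$ and all $f_d$ are $L$-bi-Lipschitz.*

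By Pinsker's inequality, the first term is controlled by the divergence that maximum likelihood minimizes. The second is the counterfactual error of Zhou et al. [2024], with a maximum over domain pairs in place of an average. No smoothness is required, so invertible LeakyReLU networks are included.

**Discussion of the Setting** Let $P$ be Gaussian. Cholesky factors give an ILD with bounded $L$ that fits every $P_d$ exactly. If the autoregressive constraint is dropped, taking $g=\mathrm{Id}$ and $f_d=R_d\circ f_1$ gives zero error with bounded $L$. The bounds below therefore measure the cost of that constraint when counterfactuals must also be correct.

## 5 Analysis of the Optimal Error

In this section $c,C>0$ depend only on the Lie group $K$ with its marked elements $R_d$, up to isomorphism. They do not depend on $m$, $k$ or $P$. The threshold $L_0$ may depend on $m$, $P$ and the matrices.

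### 5.1 Non-Solvable Groups

**Theorem 1** (Optimal Rate for Non-Solvable Groups)**.** *Suppose Assumption 1 holds and $\Gamma$ is not solvable. For all $1\le k\le m$ and $L\ge L_0$,*
$$\exp\big(-C\sqrt{k\log L}\big)\ \le\ \mathcal E(k,L)\ \le\ \exp\big(-c\sqrt{k\log L}\big).$$

See Appendices A and B for the proof. For the lower bound, consider a model with error $\delta\ge1/L$. Its counterfactual maps almost preserve a common measure. Because they are also triangular, a change of metric with distortion $L^{O(k)}$ makes the increasing ones nearly translations on most of the space. Each round of commutators then shrinks displacements by a power of $\delta$. The model stays accurate for order $\log(1/\delta)$ rounds, while suitable commutators of the true matrices never shrink. This forces $\log^2(1/\delta)\lesssim k\log L$.

For the upper bound, we store a group element in fine digits of the intervened variables, and the observation function applies that element. Shifting the digits autoregressively imitates multiplication by $R_d$, up to a residual that decays exponentially in the number of digits. Order $\log(1/\delta)$ digits in a base polynomial in $1/\delta$ suffice. They can be divided among the $k$ variables.

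### 5.2 Stronger Approximation for Solvable Groups

**Theorem 2** (Polynomial Rate for Solvable Groups)**.** *Suppose Assumption 1 holds and $\Gamma$ is solvable. For all $1\le k\le m$ and $L\ge L_0$,*
$$\mathcal E(k,L)\le L^{-c}.$$
*If $R^2\ne I$ for some $R\in\Gamma$, then also $\mathcal E(k,L)\ge L^{-16k-10}$.*

Here a bounded number of digits suffices. The last hypothesis cannot simply be dropped. If $P$ is Gaussian, $N=2$ and $R_2$ flips the last coordinate, an affine ILD has zero error.

**Corollary 3** (Solvability Dichotomy)**.** *Suppose Assumption 1 holds and fix $1\le k\le m$. As $\varepsilon\to0$, error $\varepsilon$ is attainable with $L$ polynomial in $1/\varepsilon$ if and only if $\Gamma$ is solvable. Otherwise the required $L$ is $\exp(\Theta(\log^2(1/\varepsilon)/k))$.*

This follows by inverting the two theorems.

**Discussion of Results** Our constructions intervene only on the last $k$ variables, as in the relaxed canonical architecture of Kulinski et al. [2023]. That form therefore attains the rate in Theorem 1, and no training method can improve the rate within the class.

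Sparsity has a cost here. Let a fixed non-solvable group act on only three of the $m$ coordinates. Since $c$ and $C$ do not depend on $m$, multiplying $k$ by a large enough constant strictly improves the rate, even when $k$ is far above three. This complements the bound of Zhou et al. [2024], which favors small $k$ when the truth is a sparse ILD.

## 6 Examples

Take any nondegenerate Gaussian $P$.

**Case 1: One axis** Rotations by $0^\circ,15^\circ,\dots,60^\circ$ about a common axis commute. These are the angles of the Rotated MNIST experiment of Kulinski et al. [2023]. The optimal error lies between two negative powers of $L$.

**Case 2: Two axes** In $\mathbb R^3$, take the identity and rotations by one angle about two perpendicular axes. For $90^\circ$, the group is the solvable group $S_4$, and the rate is polynomial. For $15^\circ$, the group is not solvable: a closed solvable subgroup of $SO(3)$ either preserves a line or has only elements of order at most four. The rate is then $\exp(-\Theta(\sqrt{\log L}))$, even with all variables intervened.

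**Case 3: Permuted sensors** Take the identity, a swap of two adjacent coordinates, and a cyclic shift. They generate $S_m$. Polynomial $L$ suffices for four sensors and fails for five.

## 7 Conclusion

For orthogonal transformations of a distribution satisfying Assumption 1, ILDs can approximate the distributions and the counterfactuals together. The Lipschitz constant needed is polynomial exactly when the transformations generate a solvable group. In the remaining case, we determined the trade-off between accuracy, sparsity and Lipschitz constant up to constants in the exponent.

# Appendix

## A Auxiliary results and proofs of the lower bounds

Suppose an $L$-bi-Lipschitz ILD with $|\mathcal I(f)|\le k$ has error at most $\delta$. In each proof we choose $\delta=\delta(L)\to0$ and reach a contradiction for large $L$. All estimates are uniform over such models.

Let $\mathbb F$ be the free group on the letters $2,\dots,N$, and put $T_d=\hat T_{1\to d}$. For $w\in\mathbb F$, let $T_w$ and $R_w$ be the corresponding compositions.

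### A.1 An almost invariant measure

Let $\nu$ be the probability measure with density proportional to $(1-|x|)_+$. Every $R_d$ preserves it.

**Lemma 2.** *If $w$ has length at most $n$, then*
$$\|T_{w\sharp}\nu-\nu\|=O(n\delta),\qquad \int\min\{1,|T_wx-R_wx|\}\,d\nu=O(n^2\delta).$$
*Moreover, for every $c_0>0$ there is $c_1>0$ such that, if $\|R_w-I\|\ge c_0$ and $n^2\delta$ is small enough,*
$$\nu\{x:|T_wx-x|\ge c_1\}\ge\tfrac12.\tag{1}$$

*Proof.* The function $\psi_d=d\nu/dP_d$ is bounded and Lipschitz, and $\psi_1=\psi_d\circ R_d$. Since $T_{d\sharp}\hat P_1=\hat P_d$, we have $\|T_{d\sharp}P_1-P_d\|\le2\delta$.

The measure $\nu=(\psi_d\circ R_d)P_1$ is within $O(\delta)$ of $(\psi_d\circ T_d)P_1$. The image of the latter under $T_d$ is $\psi_d\,T_{d\sharp}P_1$, which is within $O(\delta)$ of $\nu$. This proves the first estimate for one letter. Bijections preserve total variation, so it follows for inverses and then for words.

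For a letter or its inverse, the second estimate follows from the error bound for the pairs $(1,d)$ and $(d,1)$. For $w=aw'$, use
$$|T_wx-R_wx|\le|(T_a-R_a)(T_{w'}x)|+|T_{w'}x-R_{w'}x|.$$
By the first estimate, the first term truncated at $1$ has integral $O(n\delta)$. Induction gives the claim.

Finally, $|R_wx-x|\ge c_0|\langle x,e\rangle|$ for some unit vector $e$. The law of $\langle x,e\rangle$ under $\nu$ is atomless and does not depend on $e$. Markov's inequality now gives (1). ∎

### A.2 Rosenblatt coordinates

Put $G=g\circ f_1$ and $h_w=G^{-1}\circ T_w\circ G$. Then $h_d=f_1^{-1}\circ f_d$ is autoregressive and $L^2$-bi-Lipschitz. It fixes each coordinate $i\notin\mathcal I(f)$, because $[f_1^{-1}]_i=[f_d^{-1}]_i$.

Collect $m-k$ fixed coordinates in a vector $y$, and call the others $z_1,\dots,z_k$ in their original order. We always compare points with the same $y$, and usually omit it.

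Let $\lambda=\omega\gamma$ be the probability measure with
$$\omega=(\psi_1\circ G+\delta)/Z,\qquad Z=\int\psi_1\,d\hat P_1+\delta=1+O(\delta).$$
Then
$$\|G_\sharp\lambda-\nu\|=O(\delta).\tag{2}$$
For $0\le i\le k$, let $\omega_i(z_{\le i})$ be the Gaussian average of $\omega$ over $z_{>i}$. Each $\omega_i$ is $O(L^2)$-Lipschitz and lies between $\delta/2$ and $O(1)$. Define
$$U_i(z_{\le i})=\frac1{\omega_{i-1}(z_{<i})}\int_{-\infty}^{z_i}\omega_i(z_{<i},t)\,\varphi(t)\,dt.$$
The map $U=(y,U_1,\dots,U_k)$ is a homeomorphism onto $\mathbb R^{m-k}\times(0,1)^k$. Under $\mu=U_\sharp\lambda$, the last $k$ coordinates are independent uniforms, independent of $y$.

The integral in $U_i$ is $O(L^2)$-Lipschitz in $z_{<i}$ and is at most the denominator. Hence, whenever $\omega_{i-1}(z_{<i})\ge1/(2L)$,
$$|U_i(z'_{<i},t)-U_i(z_{<i},t)|\le L^4|z'_{<i}-z_{<i}|_\infty\quad\text{for all }z',t.\tag{3}$$
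Put $H_w=U\circ h_w\circ U^{-1}$. By Lemma 2 and (2), words of length at most $n$ satisfy
$$\|H_{w\sharp}\mu-\mu\|=O(n\delta).\tag{4}$$

**Lemma 3.** *Fix $v\in\mathbb F$ that is a square or a product of commutators, and let $D=H_v-\mathrm{Id}$. Outside a set of $\mu$-measure $O(\sqrt\delta)$, every $i$ and every $t\in(0,1)$ satisfy*
$$|D_i(u)|\le\sqrt\delta,\qquad |D_i(u_{<i},t)-D_i(u_{<i},u_i)|\le\sqrt\delta\,|t-u_i|.$$

*Proof.* Let $\mu'=(H_v^{-1})_\sharp\mu$. By Lemma 1, $H_v$ is increasing. Therefore $[H_v]_i(u_{<i},\cdot)$ is the conditional distribution function of $u_i$ given $(y,u_{<i})$ under $\mu'$. So $D_i(u_{<i},\cdot)$ is the distribution function of the difference $\sigma$ between the conditional laws under $\mu'$ and $\mu$.

Replacing the law of $(y,u_{<i})$ under $\mu'$ by its law under $\mu$ changes the joint law by at most $\|\mu'-\mu\|$. Hence
$$\int\|\sigma\|\,d\mu\le2\|\mu'-\mu\|=O(\delta).$$
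Markov's inequality gives the first claim. The second follows from the Hardy–Littlewood maximal inequality with $a=\sqrt\delta$: the union of the intervals $I$ with $|\sigma|(I)>a|I|$ has length $O(\|\sigma\|/a)$. ∎

### A.3 Proof of the lower bound in Theorem 2

Take $\delta=L^{-16k-10}$ and a square $v$ with $R_v\ne I$. Write $z'=h_v(z)$. With $\lambda$-probability $1-o(1)$, all indices satisfy
$$\omega_i(z_{\le i})\ge1/L,\qquad\varphi(|z_i|+1)\ge1/L,\qquad|U_i(z')-U_i(z)|\le\sqrt\delta.$$
The first holds, including for $i=0$, because $\omega_i$ is a marginal density of $\lambda$ relative to a probability measure. The second holds because $\omega=O(1)$. The third is Lemma 3.

At such a point, $\partial_tU_i(z_{<i},t)\ge L^{-3}$ for $|t-z_i|\le L^{-4}$. Together with (3), this gives
$$L^{-3}\min\{|z_i'-z_i|,L^{-4}\}\le\sqrt\delta+L^4|z'_{<i}-z_{<i}|_\infty.$$
By induction, $|z_i'-z_i|\le L^{8i}\sqrt\delta\le L^{-5}$. By (2), $|T_vx-x|\le\sqrt k\,L^{-3}$ with $\nu$-probability $1-o(1)$. This contradicts (1). ∎

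### A.4 Proof of the lower bound in Theorem 1

Non-solvability enters through the following lemma, proved in Appendix C.2.

**Lemma 4** (Persistent Commutators)**.** *If $\Gamma$ is not solvable, there are a finite set $V\subset[\mathbb F,\mathbb F]$, an integer $q$, and words*
$$w_0\in V,\qquad w_{j+1}=[w_j,\,v_jw_jv_j^{-1}]^{r_j},\qquad v_j\in V,\quad1\le r_j\le q,$$
*such that $\inf_j\|R_{w_j}-I\|>0$. The set $V$ and the integer $q$ depend only on the marked group $K$.*

Let $\ell$ be the greatest length of a word in $V$. Take $\delta=\exp(-C\sqrt{k\log L})$, with $C$ chosen at the end. For large $L$ we have $\delta\ge1/L$. Thus (3) holds everywhere, $L^{-2}\le\omega_i/\omega_{i-1}\le L^2$, and $U_i$ is $2L^4$-Lipschitz in the maximum norm. Define
$$\Lambda=L^{2\ell+22},\qquad |u|_*=\max_i\Lambda^{-i}|u_i|,\qquad Q=[\delta,1-\delta]^k.$$

**Step 1: Inverting the coordinates.** If $U(z)\in Q$, each $z_i$ lies in the interval where $\min\{\Phi,1-\Phi\}\ge L^{-3}$. Since $\varphi\ge\frac12\min\{\Phi,1-\Phi\}$, we have $\partial_iU_i\ge L^{-6}$ on that interval, for all values of the earlier coordinates. By (3), the preimages $z,z'$ of $u,u'\in Q$ satisfy
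$$|z_i-z_i'|\le L^6|u_i-u_i'|+L^{10}|z_{<i}-z'_{<i}|_\infty.\tag{5}$$
Because $\Lambda\ge2L^{10}$, induction gives
$$|z_i-z_i'|\le2L^6\Lambda^i|u-u'|_*.\tag{6}$$

**Step 2: The maps are nearly translations.** Let $E$ consist of the points $(y,u)$ with $u\in Q$ at which Lemma 3 holds for every $v\in V$. Then $\mu(E^c)=O(\sqrt\delta)$.

Fix $v\in V$ and points $(y,u),(y,u')\in E$. Put $r=|u-u'|_*$ and $u''=(u_{<i},u'_{\ge i})\in Q$. Lemma 3 gives
$$|D_i(u'')-D_i(u)|\le\sqrt\delta\,\Lambda^ir.$$
By (5) and (6), the preimages of $u''$ and $u'$ differ by at most $2L^{16}\Lambda^{i-1}r$ in each of their first $i$ coordinates. The map $h_v$ is autoregressive and $L^{2\ell}$-Lipschitz. Since $u''_i=u'_i$,
$$|D_i(u'')-D_i(u')|\le2L^4\cdot\sqrt k\,L^{2\ell}\cdot2L^{16}\Lambda^{i-1}r\le\Lambda^ir/L\le\sqrt\delta\,\Lambda^ir.$$
Therefore $|D(u)-D(u')|_*\le2\sqrt\delta\,|u-u'|_*$.

For a map $A$ of $(\mathbb R^k,|\cdot|_*)$, let $\operatorname{lip}A$ be the Lipschitz constant of $A-\mathrm{Id}$, and let $\operatorname{disp}A=\sup_u|Au-u|_*$.

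A real Lipschitz function on a subset of a metric space extends with the same constant [McShane, 1934]. For each fixed $y$, extend every $D_i$ from the slice of $E$ and truncate it to $[-1,1]$. This gives a map $A_v$ of $\mathbb R^k$ that agrees with $H_v$ on the slice and satisfies
$$\operatorname{lip}A_v\le2\sqrt\delta,\qquad\operatorname{disp}A_v\le1.$$
By the contraction principle, $A_v$ is a bijection and $\operatorname{lip}A_v^{-1}\le4\sqrt\delta$.

**Step 3: Commutators contract.** For bijections $A=\mathrm{Id}+a$ and $B=\mathrm{Id}+b$,
$$ABu-BAu=\big(a(Bu)-a(u)\big)-\big(b(Au)-b(u)\big).$$
Since $[A,B]=AB(BA)^{-1}$, it follows that
$$\operatorname{disp}[A,B]\le\operatorname{lip}A\cdot\operatorname{disp}B+\operatorname{lip}B\cdot\operatorname{disp}A.\tag{7}$$
Under composition, $\operatorname{disp}$ is subadditive and $1+\operatorname{lip}$ is submultiplicative. Also $\operatorname{disp}(BAB^{-1})\le(1+\operatorname{lip}B)\operatorname{disp}A$.

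Spell $w_j$ as a string in the letters $V^{\pm1}$, and let $A_{w_j}$ be the corresponding composition. The string lengths satisfy $n_0=1$ and $n_{j+1}\le q(4n_j+4)\le8qn_j$. Set
$$J=\Big\lfloor\frac{\log(1/\delta)}{4\log(8q)}\Big\rfloor.$$
Every string used in forming $w_J$ has length at most $\delta^{-1/4}$, so its map has $\operatorname{lip}\le8\delta^{1/4}$. By (7), for $j<J$,
$$\operatorname{disp}A_{w_{j+1}}\le24q\,\delta^{1/4}\operatorname{disp}A_{w_j}\le\delta^{1/8}\operatorname{disp}A_{w_j}.$$
Hence $\operatorname{disp}A_{w_J}\le\delta^{J/8}$.

**Step 4: Returning to the observed space.** Draw $(y,u)\sim\mu$ and apply the maps $H_v^{\pm1}$ that spell $w_J$, one at a time. By (4) and a union bound, the entire trajectory lies in $E$ with probability $1-O(\delta^{1/4})$.

On this event, each step agrees with $A_v^{\pm1}$. For an inverse step this holds because its endpoint lies in $E$. Thus $|H_{w_J}u-u|_*\le\delta^{J/8}$. By (6) and (2), with $\nu$-probability $1-o(1)$,
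$$|T_{w_J}x-x|\le2\sqrt k\,L^8\Lambda^k\delta^{J/8}\le\Lambda^{k+1}\delta^{J/8}.$$
The word $w_J$ has length at most $\ell\delta^{-1/4}$ in $\mathbb F$, so (1) applies. It gives $c_1\le\Lambda^{k+1}\delta^{J/8}$. Taking logarithms, for large $L$,
$$\log^2(1/\delta)\le64\log(8q)\,(k+2)\log\Lambda\le192(2\ell+22)\log(8q)\cdot k\log L.$$
This is false when $C^2>192(2\ell+22)\log(8q)$. ∎

## B Auxiliary results and proofs of the upper bounds

Let $\theta>0$ be small and put $M=\lceil\theta^{-3}\rceil$. The notation $\tilde O$ also hides powers of $\log(1/\theta)$. Symbols introduced in Appendix A are now free for reuse.

### B.1 Storing a group element in digits

**Lemma 5** (Digit Lemma)**.** *There is an integer $B$, depending only on $K$, with the following property. For small $\theta$ there are $J\le B\log(1/\theta)$, elements $a_1,\dots,a_J\in K$, and maps $\tau_d$ of $\mathbb Z^J$ of the form*
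$$[\tau_d(t)]_j=t_j+c_{d,j}(t_{<j}),\qquad|c_{d,j}|=O(1/\theta),\qquad\tau_1=\mathrm{Id},$$
*such that $W(t)=a_1^{t_1}\cdots a_J^{t_J}$ satisfies*
$$\mathbb E\,\|W(\tau_dt)-R_dW(t)\|=O(\theta)$$
*for $t$ uniform on $\{0,\dots,M-1\}^J$. If $\Gamma$ is solvable, one can take $J\le B$.*

*Proof.* Fix $d\ne1$ and write $c_j=c_{d,j}$. Define residuals by
$$\xi_0=R_d,\qquad\xi_j=a_j^{-t_j}\big(a_j^{-c_j}\xi_{j-1}\big)a_j^{t_j}.$$
We choose $c_j$ from $a_j$ and $\xi_{j-1}$, so it depends on $t$ only through $t_{<j}$. By induction, $R_dW(t)=W(\tau_dt)\,\xi_J$. It remains to make $\xi_J$ close to $I$.

Give the Lie algebra of $K$ a conjugation-invariant inner product, with orthonormal basis $X_1,\dots,X_D$, where possibly $D=0$. Let $\Delta$ be the diameter of the identity component $K^0$. Let $\rho(\xi)$ be the Riemannian distance from $\xi$ to $I$ for $\xi\in K^0$, and $2\Delta+1$ otherwise. Then $\rho$ is conjugation-invariant and $\|\xi-I\|=O(\rho(\xi))$.

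*General case.* Let $\mathcal A$ be the list of the elements $\exp(\theta X_i)$, together with one representative of each component of $K$. We claim that there is $\beta<1$, depending only on $K$, such that every $\xi\in K$ admits $a\in\mathcal A$ and an integer $|c|\le\Delta/\theta+1$ with
$$\rho(a^{-c}\xi)\le\beta\rho(\xi)+\theta.\tag{8}$$
This is trivial for $\xi=I$. If $\xi\notin K^0$, the representative of its component with $c=1$ at least halves $\rho$.

Otherwise write $\xi=\exp X$ with $|X|=\rho(\xi)$. Choose a coefficient $\zeta=\langle X,X_i\rangle$ with $|\zeta|\ge|X|/\sqrt D$. Take $a=\exp(\theta X_i)$ and $c=\lfloor\zeta/\theta\rfloor$. The exponential map is $1$-Lipschitz, since its left-translated differential is an average of isometries. Therefore
$$\rho(a^{-c}\xi)\le|X-c\theta X_i|\le\sqrt{1-1/D}\,\rho(\xi)+\theta,$$
which proves (8).

Draw the $a_j$ independently and uniformly from $\mathcal A$. Let $c_j$ minimize $\rho(a_j^{-c}\xi_{j-1})$ over the allowed range. Since $c=0$ is allowed, $\rho$ never increases. With $\kappa=(1-\beta)/|\mathcal A|$, (8) gives
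$$\mathbb E\rho(\xi_j)\le(1-\kappa)\,\mathbb E\rho(\xi_{j-1})+\theta.$$
For $J=\lceil\kappa^{-1}\log(1/\theta)\rceil$, this yields $\mathbb E\rho(\xi_J)=O(\theta)$. Fix a sequence $(a_j)$ for which the expectation over $t$, summed over $d$, is $O(\theta)$.

*Solvable case.* The closure $K$ is solvable, so $K^0$ is a torus. There is a chain
$$K=K_0\rhd K_1\rhd\dots\rhd K_b=K^0$$
with finite cyclic quotients. For $j\le b$, let $a_j\in K_{j-1}$ generate $K_{j-1}/K_j$. If $\xi_{j-1}\in K_{j-1}$, a bounded $c_j$ puts $a_j^{-c_j}\xi_{j-1}$ in $K_j$. Normality then gives $\xi_j\in K_j$.

Write $\xi_b=\exp(\sum_i\zeta_iX_i)$ with $|\zeta_i|\le\Delta$. Continue with $a_{b+i}=\exp(\theta X_i)$ and $c_{b+i}=\lfloor\zeta_i/\theta\rfloor$. Since $K^0$ is abelian, $\rho(\xi_{b+D})\le D\theta$. ∎

### B.2 Two interpolation lemmas

Consider the grid of side $s\le\theta$ in any dimension. Its cubes are *cells*. The *core* of a cell is the concentric cube scaled by $1-2\theta$. The following lemmas are proved in Appendices C.3 and C.4. Their exponents do not depend on $m$, which is needed for the dependence on $k$ in Theorem 1.

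**Lemma 6** (Autoregressive Gluing)**.** *For each $i\le m$ and each $(i-1)$-dimensional cell $C$, let $\phi_{i,C}$ be an increasing $A$-bi-Lipschitz bijection of $\mathbb R$ with $|\phi_{i,C}-\mathrm{Id}|\le A$. There is an autoregressive $O(A^3/(\theta s))$-bi-Lipschitz bijection $F$ of $\mathbb R^m$ such that, for $z_{<i}\in C$, the value $[F(z)]_i$ lies between $z_i$ and $\phi_{i,C}(z_i)$. It equals $\phi_{i,C}(z_i)$ when $z_{<i}$ is in the core of $C$.*

**Lemma 7** (Cell Rearrangement)**.** *Let $1\le\varrho\le1/s$. Let $C_j\mapsto C_j'$ be a bijection between two sets of cells in $[-\varrho,\varrho]^m$. There is an $O(s^{-32})$-bi-Lipschitz bijection of $\mathbb R^m$ that translates the core of each $C_j$ onto the core of $C_j'$ and moves every point by $O(\varrho)$.*

### B.3 Proof of the upper bounds in Theorems 1 and 2

**Step 1: Dividing the digits among $k$ variables.** Apply Lemma 5. Put $e=\max\{1,\lceil J/k\rceil\}$ and $n=M^e$. Pad to $ke$ digits using $a_j=I$ and zero shifts. Read each consecutive group of $e$ digits as an integer in $\{0,\dots,n-1\}$, most significant digit first.

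Given the earlier integers, $\tau_d$ acts on the next one by a partial map, defined when its shifted digits stay in range. This map is strictly increasing. Indeed, two digit strings receive the same shifts up to and including their first differing position.

Prepend $m-k$ further entries, which $W$ ignores and $\tau_d$ fixes. Now $t\in\{0,\dots,n-1\}^m$. Call $t$ *good* if, for every $d$, all shifted digits stay in range and
$$\|W(\tau_dt)-R_dW(t)\|\le\sqrt\theta.$$
By Markov's inequality, the fraction of indices that are not good is $O(J\theta^2+\sqrt\theta)=O(\sqrt\theta)$.

Partition $\mathbb R^m$ into *blocks* of side $\theta$, and each block into $n^m$ cells of side $s=\theta/n$. A cell is a pair $(b,t)$ of a block and a position in it.

**Step 2: The interventions.** Fix $d$, $i$ and an $(i-1)$-dimensional cell $C$, which determines $t_{<i}$. Let $\phi_{i,C}$ fix $\theta\mathbb Z$. Within each interval of that grid, let it translate the core at position $t_i$ to the core at position $[\tau_dt]_i$ whenever the latter is defined. Interpolate linearly in between.

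By Step 1 this map is increasing. All gaps have length between $\theta s$ and $\theta$, so its slopes lie in $[s,1/s]$. Lemma 6 gives an autoregressive $O(s^{-5})$-bi-Lipschitz map $h_d$ that fixes the first $m-k$ coordinates and moves points by $O(\theta)$. For good $t$, it translates the core of $(b,t)$ onto the core of $(b,\tau_dt)$. Also $h_1=\mathrm{Id}$.

**Step 3: The observation function.** For each $t$ there is a permutation $\pi_t$ of the blocks such that $\pi_t(b)$ meets $W(t)b$. This is the argument of Lax [1971]. The numbers $\theta^{-m}\operatorname{vol}(W(t)b\cap b')$ form a doubly stochastic matrix with finitely many nonzero entries in each row and column. Hall's condition holds on both sides, so the marriage theorem for locally finite graphs gives a perfect matching.

Let $r=\log^2(1/\theta)$, so that $P(|x|>r)=O(\theta)$. Let $\mathcal B$ be the set of blocks that meet the ball of radius $r+1$. Lemma 7, with $\varrho=2r$, gives a map $g$ that translates the core of $(b,t)$ onto the core of $(\pi_t(b),t)$ for all $b\in\mathcal B$ and all $t$.

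Let $\Omega$ be the union of the cores with $b\in\mathcal B$ and $t$ good. Put $Y_d=g\circ h_d$. On each of these cores, $Y_d$ is a translation and $|Y_dz-W(\tau_dt)z|=O(\theta)$. Hence
$$|Y_dz-R_dY_1z|=\tilde O(\sqrt\theta)\qquad\text{for }z\in\Omega.\tag{9}$$

**Step 4: A common latent law.** Let $\lambda=(g^{-1})_\sharp P$. If a block $b'$ meets the ball of radius $r$, then $\pi_t^{-1}(b')\in\mathcal B$. So $g(\Omega)$ contains the core of $(b',t)$ for every good $t$. Since $p$ is bounded, $\lambda(\Omega^c)=\tilde O(\sqrt\theta)$.

For $z\in\Omega$, the density of $Y_{d\sharp}\lambda$ at $Y_dz$ is $p(Y_1z)=p_d(R_dY_1z)$. By (9), this differs from $p_d(Y_dz)$ by $\tilde O(\sqrt\theta)$. The set $Y_d(\Omega)$ has volume $O(r^m)$, and both measures have total mass one. Therefore
$$\|Y_{d\sharp}\lambda-P_d\|=\tilde O(\sqrt\theta),\qquad P_d\big(Y_d(\Omega)^c\big)=\tilde O(\sqrt\theta).\tag{10}$$

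**Step 5: Generating that law from Gaussian noise.** Choose $r'\in\theta\mathbb Z\cap[2r,3r]$, and let $Q=[-r',r']^m$. Define a probability measure $\lambda'$ on $Q$ with density constant on cells. It is proportional to $\theta+p(g(\text{center}))$ on cells whose core lies in $\Omega$, and to $\theta$ on the other cells. Then $\|\lambda'-\lambda\|=\tilde O(\sqrt\theta)$, and the ratio of any two values of this density is $O(1/\theta)$.

Let $\phi_{i,C}$ be the increasing map of $[-r',r']$ that sends the conditional law of $z_i$ given $z_{<i}\in C$ under $\lambda'$ to the uniform law. Use the identity outside this interval and for cells outside the cube. Lemma 6 applies with $A=O(1/\theta)$.

The resulting map $F$ agrees with the rescaled Rosenblatt transform of $\lambda'$ on all cores. These have $\lambda'$-mass $1-O(\theta)$. So $F_\sharp\lambda'$ is within $O(\theta)$ of the uniform law on $Q$.

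Let $S$ act on each coordinate by $r'(2\Phi-1)$ where $\theta\le\Phi\le1-\theta$, continued with slope one elsewhere. It is $O(1/\theta)$-bi-Lipschitz, and $S_\sharp\gamma$ is also within $O(\theta)$ of that uniform law. Define
$$f_1=F^{-1}\circ S,\qquad f_d=h_d\circ f_1.$$
These maps are autoregressive, and $\|f_{1\sharp}\gamma-\lambda\|=\tilde O(\sqrt\theta)$. Since $h_d$ fixes the first $m-k$ coordinates, $[f_d^{-1}]_i=[f_1^{-1}]_i$ for $i\le m-k$. Only the last $k$ variables can be intervened.

**Step 6: Error and Lipschitz constant.** By (10), $\|\hat P_d-P_d\|=\tilde O(\sqrt\theta)$. The counterfactual map is $Y_{d'}\circ Y_d^{-1}$. By (9), its error on $Y_d(\Omega)$ is $\tilde O(\sqrt\theta)$. Elsewhere its error is at most $2|x|+O(r)$. By (10) and Cauchy–Schwarz, that region contributes $\tilde O(\theta^{1/4})$ to the mean square error. Thus, for small $\theta$,
$$\operatorname{err}(g,f)\le\theta^{1/9}.$$

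The maps $f_d$ are $O(s^{-11})$-bi-Lipschitz and $g$ is $O(s^{-32})$-bi-Lipschitz. Since $1/s\le\theta^{-5e}$, all of them are $L$-bi-Lipschitz when $\theta$ is small and
$$\log L\ge165\,e\log(1/\theta).$$
If $\Gamma$ is solvable, then $e\le B$, and we take $\theta=L^{-1/(165B)}$. In general, $e\le2B\log(1/\theta)/k$ for small $\theta$, and we take
$$\log(1/\theta)=\sqrt{k\log L/(330B)}.$$
This proves both upper bounds. ∎

## C Proofs of Lemmata

### C.1 Proof of Lemma 1

Write $h(a,t)=(\bar h(a),h_m(a,t))$. The line $\{a\}\times\mathbb R$ is mapped continuously and injectively into $\{\bar h(a)\}\times\mathbb R$, so $h_m(a,\cdot)$ is strictly monotone. The image is open in that line. It is also closed, because $h$ is a homeomorphism, so it is the whole line.

Hence $\bar h$ is injective. It is also continuous, surjective and open, so it is an autoregressive homeomorphism of $\mathbb R^{m-1}$. The sign of $h_m(a,1)-h_m(a,0)$ is constant by connectedness. Induction on $m$ gives all the claims. ∎

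### C.2 Proof of Lemma 4

The closure of $[\Gamma,\Gamma]$ is a non-solvable compact Lie group. Divide it by the connected center of its identity component. The quotient has a semisimple, possibly trivial, identity component. A closed solvable normal subgroup of the quotient meets that component inside its finite center, so such subgroups have bounded order. Divide by a maximal one.

We obtain a nontrivial compact Lie group $H$ with no nontrivial abelian normal subgroup. The image of $[\mathbb F,\mathbb F]$ is dense in $H$. Choose an open neighborhood $\mathcal O$ of the identity whose closure contains no nontrivial subgroup.

Let $x\in H\setminus\mathcal O$. If $x$ commuted with all its conjugates, they would generate a nontrivial abelian normal subgroup. By density, there is therefore $v\in[\mathbb F,\mathbb F]$ with $[x,vxv^{-1}]\ne1$ in $H$. The closure of the positive powers of this element is a nontrivial subgroup. Hence
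$$[x,vxv^{-1}]^r\notin\overline{\mathcal O}\quad\text{for some }r\ge1.$$
This condition is open in $x$, so finitely many pairs $(v,r)$ serve the whole compact set $H\setminus\mathcal O$.

Let $q$ be the largest of these exponents. Let $V$ contain these words $v$, together with some $w_0\in[\mathbb F,\mathbb F]$ whose image is outside $\overline{\mathcal O}$. We can then choose every $w_j$ with image outside $\mathcal O$. By continuity of the quotient map, $R_{w_j}$ stays away from $I$. ∎

### C.3 Proof of Lemma 6

Put $\chi_1=1$. For $i\ge2$, define
$$\rho_i(z)=\min_{j<i}\frac{\operatorname{dist}(z_j,s\mathbb Z)}{\theta s},\qquad\chi_i=\min\{1,\max\{0,\,m\rho_i-i+1\}\}.$$
For $z_{<i}\in C$, set
$$[F(z)]_i=(1-\chi_i)\,z_i+\chi_i\,\phi_{i,C}(z_i).$$
The cutoff $\chi_i$ equals $1$ on the core of $C$ and $0$ on its boundary. So $F$ is well defined, autoregressive and Lipschitz. Its $i$-th output has slopes in $[1/A,A]$ in $z_i$. Solving one coordinate at a time shows that $F$ is bijective with a Lipschitz inverse.

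It remains to bound the Jacobians almost everywhere. The sequence $\rho_i$ is nonincreasing, so $\chi_i<1$ implies $\chi_j=0$ for all $j>i$. At any point, at most one cutoff therefore lies strictly between $0$ and $1$. A Lipschitz function has zero gradient almost everywhere on each level set.

Hence, almost everywhere, $DF=\Delta+E$. Here $\Delta$ is diagonal with entries in $[1/A,A]$. The matrix $E$ is strictly lower triangular with at most one nonzero row, and $\|E\|=O(A/(\theta s))$. Thus $(\Delta^{-1}E)^2=0$, and
$$(DF)^{-1}=\Delta^{-1}-\Delta^{-1}E\Delta^{-1}.$$
Both $DF$ and its inverse have norm $O(A^3/(\theta s))$. ∎

### C.4 Proof of Lemma 7

Distances in this proof use the maximum norm. Split $x=(x^1,x^2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ with $m_1,m_2\ge m/3$. Put $\sigma=s^7/32$.

There are at most $(2/s^2)^m$ cells in the region. The central cube of side $s/2$ in a cell projects onto a set containing at least $(8/s^6)^{m_i}\ge(2/s^2)^m$ points of $\sigma\mathbb Z^{m_i}$. We can therefore choose, greedily, points $x_j$ and $y_j$ in the central cubes of $C_j$ and $C_j'$ such that the $x_j^1$ are distinct lattice points, and so are the $y_j^2$.

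We first shrink the cores. In each $C_j$, apply the radial map about the center that is piecewise linear in the radius, fixes the boundary, and scales the core to radius $\sigma/4$. Then apply
$$x\mapsto x+\chi(x)(x_j-\text{center}),$$
where $\chi$ is $1$ up to radius $s/8$ and decreases linearly to $0$ at the boundary. The added term is $\frac23$-Lipschitz, so this is a bi-Lipschitz map of the cell.

Extend by the identity outside the cells $C_j$. We obtain an $O(s^{-6})$-bi-Lipschitz map $D$ that sends each core by a homothety onto the cube of radius $\sigma/4$ about $x_j$. Define $D'$ in the same way for $C_j'$ and $y_j$.

Next use two coupling layers,
$$S_1(x)=(x^1,\,x^2+\alpha(x^1)),\qquad S_2(x)=(x^1+\beta(x^2),\,x^2).$$
Let $\alpha=y_j^2-x_j^2$ within distance $\sigma/4$ of $x_j^1$. Let $\beta=y_j^1-x_j^1$ within distance $\sigma/4$ of $y_j^2$. Let both decrease linearly to zero at distance $\sigma/2$ and vanish elsewhere.

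Each layer is $O(\varrho/\sigma)=O(s^{-8})$-bi-Lipschitz and moves points by $O(\varrho)$. Their composition translates the small cube about $x_j$ onto the small cube about $y_j$. The required map is $D'^{-1}\circ S_2\circ S_1\circ D$. ∎

## D Limitations

The results are asymptotic, and $L_0$ may be very large. The constants in Theorem 1 and the exponents in Theorem 2 do not match. The lower bounds include models that fit the distributions exactly, but our constructions fit them only approximately in total variation. We make no claim that training finds these models.

We also require a full-dimensional density and an invertible observation function. The theorems therefore do not apply directly to the lower-dimensional autoencoders used for Rotated MNIST.
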